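# The Linear Team: A Proof of Radner's Reduction by Averaging

Claude

*Autonomous unpublished manuscript*

## Introduction

In [1], Radner considered a team of $n$ members, the $i$'th of whom chooses a number $\alpha_i(y_i)$ after observing an information variable $y_i$. For a given random vector $\gamma$, the team maximizes

$$U(\alpha)=E\,\gamma'\alpha(y)$$

under the constraint that $\alpha(y)$ lie in a convex set $C$ with probability one.

Suppose that $C$ is closed, bounded and not random, and that the ranges of the $y_i$ are independent. Radner showed that the problem is then finite dimensional. It is enough to choose a rectangle in $C$ so as to maximize a linear function of the $2n$ end points of its sides.

No statement in [1] is labelled a theorem. We take this reduction to be the main one, since the other principal result, a saddle point characterization for finitely many states, is obtained there by quoting the corresponding theorem of linear programming. Both results are proved below, without using any lemma of [1] or any separation or duality theorem.

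Our proof of the reduction rests on two observations. The payoff depends on each $\alpha_i$ only through two weighted means. And when the ranges are independent, a member may replace his rule by a weighted mean of it without violating the constraint. The argument requires no limiting process and no optimality condition, and it applies to every non-random convex Borel set $C$.

The only earlier proof of the reduction known to us is that of [1], and the rectangles, two-valued rules and coefficients used below are Radner's. The fact that averaging preserves a convex constraint is, of course, classical. Related work includes Radner's treatment of polyhedral payoffs [2], and the multipliers constructed for convex teams, under Slater-type and other conditions, by Evstigneev, Vanaei and Zhitlukhin [3].

Section I fixes the notation, and section II proves the reduction. Section III proves the saddle point theorem by adapting a known induction, for which no originality is claimed. Section IV compares the two proofs of the reduction.

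## I. The Linear Team Problem

<u>The Information Structure.</u> On a probability space $X$ we are given random elements $y_1,\dots,y_n$, with values in measurable spaces $Y_1,\dots,Y_n$.

<u>The Decision Functions.</u> A rule is an $n$-tuple $\alpha=(\alpha_1,\dots,\alpha_n)$, where $\alpha_i$ is a real measurable function of $y_i$ with finite mean square. Rules that agree almost everywhere (a.e.) are identified. They form a linear space $A$.

<u>The Payoff.</u> The coefficients $\gamma_i$ have finite mean square. Put $g_i=E(\gamma_i\mid y_i)$, and let $g_i^+$ and $g_i^-$ be its positive and negative parts. Conditioning the $i$'th term of $U$ on $y_i$ gives

$$(1)\qquad U(\alpha)=\sum_i\big(E\,\alpha_i g_i^+-E\,\alpha_i g_i^-\big).$$

As in [1], let

$$\bar d_i=E\,g_i^+\ \ge 0,\qquad \underline d_i=-E\,g_i^-\ \le 0 .$$

<u>The Problem.</u> A rule is *feasible* if it satisfies the constraints a.e. It is *best* if it maximizes $U$ among feasible rules.

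## II. The Reduction for Independent Ranges

In this section $C$ is a fixed convex Borel subset of $\mathbb R^n$, for instance any closed convex set. Following [1], the range of a distribution is the set on which its density is positive.

<u>Assumption:</u> For each $i$, the variable $y_i$ has a conditional density given $z=(y_j)_{j\ne i}$, with respect to a measure $\nu_i$ on $Y_i$. For almost every $z$, the set on which this density is positive is one and the same set $S_i$.

For all such $z$, the statement $\operatorname{Prob}(y_i\in D\mid z)=1$ means that $\nu_i(S_i\setminus D)=0$. If it holds for one of them, it therefore holds for all, and we may integrate over $z$. Thus, for $z$ outside a single null set, and for every measurable $D\subset Y_i$,

$$(2)\qquad \operatorname{Prob}(y_i\in D\mid z)=1\quad\text{implies}\quad \operatorname{Prob}(y_i\in D)=1 .$$

By a *rectangle* we mean a product $R=\prod_i[\underline a_i,\bar a_i]$ of bounded closed intervals, which may be single points. With it we associate the number and the rule

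$$L(R)=\sum_i(\bar d_i\,\bar a_i+\underline d_i\,\underline a_i),\qquad 
\alpha^R_i=\begin{cases}\bar a_i&\text{if } g_i>0,\\ \underline a_i&\text{if } g_i\le 0.\end{cases}$$

**Theorem 1.** *Let $C$ be a non-random convex Borel set, and let the Assumption hold.*

*(a) For every rectangle $R\subset C$, the rule $\alpha^R$ is feasible and $U(\alpha^R)=L(R)$.*

*(b) For every feasible rule $\alpha$, there is a rectangle $R\subset C$ with $U(\alpha)\le L(R)$.*

*Hence the team problem and the problem of maximizing $L(R)$ subject to $R\subset C$ have the same supremum. One has a solution if and only if the other does, and if $R$ solves the second, then $\alpha^R$ is a best rule.*

**Proof.** The rule $\alpha^R$ takes its values in $R$, so (a) follows from (1).

For (b), form the two weighted means

$$u_i=\frac{E\,\alpha_i g_i^+}{E\,g_i^+},\qquad v_i=\frac{E\,\alpha_i g_i^-}{E\,g_i^-},$$

using $E\alpha_i$ in place of a fraction whose denominator is zero. Let $R$ be the rectangle with $\bar a_i=\max(u_i,v_i)$ and $\underline a_i=\min(u_i,v_i)$. By (1),

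$$U(\alpha)=\sum_i(\bar d_i\,u_i+\underline d_i\,v_i)\le L(R).$$

To see that $R\subset C$, take $c\in R$ and replace $\alpha_1,\dots,\alpha_n$ by the constants $c_1,\dots,c_n$, one at a time. Suppose that the rule is still feasible just before the $i$'th replacement. For each value of $z=(y_j)_{j\ne i}$, the set

$$J(z)=\{t:\ (c_1,\dots,c_{i-1},\,t,\,\alpha_{i+1}(y_{i+1}),\dots,\alpha_n(y_n))\in C\}$$

is an interval, since $C$ is convex. For almost every fixed $z$, this interval contains $\alpha_i$ with conditional probability one. By (2), it also has probability one under the unconditional distribution of $\alpha_i$. It therefore contains the weighted means $u_i$ and $v_i$,¹ and so it contains $c_i$. Thus the $i$'th replacement preserves feasibility. After $n$ replacements we have $c\in C$. Q.E.D.

> ¹ If $t$ lies outside an interval that contains $\alpha_i$ a.e., then $\alpha_i-t$ is a.e. positive or a.e. negative. So $t$ is not a weighted mean of $\alpha_i$.

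This completes the proof of the reduction. We now record the remaining assertions of section II of [1], under the same Assumption.

<u>Linear Constraints.</u> Let $C=\{a\ge0:\ Ta\le b\}$, where $T$ is an $m\times n$ matrix. A rectangle lies in $C$ exactly when its corners do. This gives Radner's linear program in $2n$ non-negative variables, with $2^n m$ corner constraints.

As is well known (see, for example, [4]), it suffices to test each row of $T$ at the corner where that row is largest. Let $T^+$ and $T^-$ be the entrywise positive and negative parts of $T$. The program is then to maximize $L$ subject to

$$0\le\underline a\le\bar a,\qquad T^+\bar a-T^-\underline a\le b .$$

If $T\ge0$, the last constraint does not involve $\underline a$. Since $\underline d_i\le0$, we may take $\underline a_i=0$, and we must do so when $\underline d_i<0$. What remains is to maximize $\sum_i\bar d_i\bar a_i$ over $\bar a\in C$.

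<u>The Range of a Rule.</u> Let $I_i$ be the smallest closed interval, possibly unbounded, that contains $\alpha_i$ a.e., and put $R(\alpha)=\prod_i I_i$. If $C$ is closed, then $\alpha$ is feasible if and only if $R(\alpha)\subset C$.

Sufficiency is clear. For necessity, make the replacements above with any $c\in R(\alpha)$. Almost every $J(z)$ is now a closed interval containing $\alpha_i$ a.e., so it contains $I_i$, and hence $c_i$.

<u>The Form of a Best Rule.</u> If $\alpha$ takes its values in a rectangle $R$, then (1) gives

$$L(R)-U(\alpha)=\sum_i E\big[(\bar a_i-\alpha_i)\,g_i^+ +(\alpha_i-\underline a_i)\,g_i^-\big],$$

and every term is non-negative. So $\alpha$ is best among the rules with values in $R$ exactly when $\alpha_i=\alpha_i^R$ a.e. on $\{g_i\neq0\}$, for each $i$.

If $C$ is compact and non-empty, every best rule is therefore of this form, with $R=R(\alpha)$. A best rule then exists, because the rectangles in $C$ form a non-empty compact subset of $\mathbb R^{2n}$.

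## III. Random Multipliers for Finitely Many States

### 1. Introduction

We now drop the Assumption and allow random constraints. As in section III of [1], we take $X$ to be finite, and we discard states of probability zero. The constraints are

$$\alpha\ge0,\qquad s(\alpha)=\beta-T\alpha\ge0,$$

where $T=(t_{kj})$ is a random $m\times n$ matrix and $\beta$ is a random $m$-vector.

For a random $m$-vector of prices $\lambda$, the conditional shadow profit of activity $j$ is

$$\pi_j(\lambda)=E\Big(\gamma_j-\sum_k t_{kj}\lambda_k\ \Big|\ y_j\Big).$$

In the notation of [1], $\pi(\lambda)=\bar\gamma-\tau^*\lambda$. Conditioning on $y_j$ as in (1), we can write the Lagrangean in two ways:

$$(3)\qquad \phi(\alpha,\lambda)=U(\alpha)+E\,\lambda's(\alpha)=E\,\lambda'\beta+E\,\pi(\lambda)'\alpha .$$

Radner obtains the prices from the saddle point theorem in Kuhn and Tucker [5]. We use the following lemma instead. Its proof follows the inductive proofs of the Farkas lemma, such as that of Gale [6] and especially that of Bartl [7]. We apply the induction to the maximum problem itself, which saves the passage to a homogeneous system.

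**Lemma.** *Let $f,h_1,\dots,h_r$ be affine functions on a real affine space $V$. If $v^o$ maximizes $f$ subject to $h_1,\dots,h_r\ge0$, then there are numbers $p_k\ge0$ such that*

$$f+\sum_k p_kh_k=f(v^o)\quad\text{identically on } V.$$

**Proof.** We use induction on $r$, for all $V$ at once. If $r=0$, then $f$ is an affine function with an unconstrained maximum, and so is constant.

Let $r>0$. If $v^o$ remains a maximum when the last constraint is dropped, put $p_r=0$ and use the induction hypothesis.

Otherwise there is a point $w$ with $f(w)>f(v^o)$ and $h_k(w)\ge0$ for $k<r$. Every point of the segment $(v^o,w]$ has these properties, and must therefore violate the last constraint. Since $h_r(v^o)\ge0$, it follows that $h_r(w)<0=h_r(v^o)$.

Apply the induction hypothesis on the hyperplane $\{h_r=0\}$. It gives $p_1,\dots,p_{r-1}\ge0$ such that

$$F=f-f(v^o)+\sum_{k<r}p_kh_k$$

vanishes on that hyperplane. Hence $F=-p_rh_r$ on $V$ for some number $p_r$. Since $F(w)>0>h_r(w)$, we have $p_r>0$. Q.E.D.

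### 2. The Saddle Point Theorem

**Theorem 2.** *Let $X$ be finite, with the constraints above. For a rule $\alpha^o\ge0$, the following are equivalent.*

*(a) $\alpha^o$ is feasible and best.*

*(b) There is a $\lambda^o\ge0$ such that, for all $\alpha\ge0$ and $\lambda\ge0$,*

$$\phi(\alpha,\lambda^o)\le\phi(\alpha^o,\lambda^o)\le\phi(\alpha^o,\lambda).$$

*(c) There is a $\lambda^o\ge0$ such that*

$$s(\alpha^o)\ge0,\qquad \pi(\lambda^o)\le0,\qquad E\,s(\alpha^o)'\lambda^o=E\,\pi(\lambda^o)'\alpha^o=0 .$$

*The same vectors $\lambda^o$ serve in (b) and (c). Each of them minimizes $E\,\lambda'\beta$ subject to $\lambda\ge0$ and $\pi(\lambda)\le0$, and the minimum is $U(\alpha^o)$.*

**Proof.** Assume (a). Apply the Lemma to $U$ on $A$, with one constraint for each state and each coordinate of $s(\alpha)$ or of $\alpha$. Divide each multiplier by the probability of its state. This gives random vectors $\lambda^o\ge0$ and $\mu\ge0$ with

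$$\phi(\alpha,\lambda^o)+E\,\mu'\alpha=U(\alpha^o)\quad\text{for all }\alpha\in A.$$

Since also $s(\alpha^o)\ge0$, we have $\phi(\alpha,\lambda^o)\le U(\alpha^o)\le\phi(\alpha^o,\lambda)$ for all $\alpha,\lambda\ge0$. Taking $\alpha=\alpha^o$ and $\lambda=\lambda^o$ shows that the middle term equals $\phi(\alpha^o,\lambda^o)$. This is (b).

An affine function on a non-negative orthant is greatest at a given point exactly when its coefficients are non-positive and its linear part vanishes at that point. Apply this to $\phi(\cdot,\lambda^o)$ and to $-\phi(\alpha^o,\cdot)$, using (3). It shows that (b) and (c) are the same condition on $\lambda^o$.

Finally, if $\alpha$ is feasible, $\lambda\ge0$ and $\pi(\lambda)\le0$, then (3) gives

$$U(\alpha)\le\phi(\alpha,\lambda)\le E\,\lambda'\beta .$$

Under (c), the pair $(\alpha^o,\lambda^o)$ meets these conditions and gives equality throughout. This proves (a) and the assertion about the minimum. Q.E.D.

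## IV. The Role of Averaging in the Reduction

The argument of [1] attaches to each rule the rectangle $R(\alpha)$ spanned by its extreme values, and then maximizes in two stages. The proof of Theorem 1 uses the rectangle spanned by its weighted means. This removes three things.

First, there is no inner maximum problem. In [1], the best rule with a prescribed $R(\alpha)$ is found from a necessary condition for optimality taken from an earlier paper. Such a rule need not exist. For example, let $n=1$, $C=[0,1]$ and $\gamma_1=1$, with $y_1$ uniform on $(0,1)$. The rules with $R(\alpha)=[0,1]$ have payoffs arbitrarily close to 1, but none has payoff 1. In our proof this whole stage is replaced by the identity $U(\alpha)=\sum_i(\bar d_iu_i+\underline d_iv_i)$, which is only (1) rewritten.

Second, $C$ need not be closed. A rule may approach its extreme values without taking them, so the inclusion $R(\alpha)\subset C$, which [1] leaves to the reader, depends on closedness. It fails in the example just given if we take $C=(0,1)$ and $\alpha_1=y_1$. A weighted mean lies in every interval that contains the rule a.e., closed or not.

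Third, $C$ need not be bounded. Without boundedness $R(\alpha)$ may have infinite sides, and it is then not a point of the finite dimensional program. The weighted means are always finite, because $\alpha_i$ and $g_i$ have finite mean square.
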